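# Minimax optimal seriation of superposed orderings in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seriation presumes that one hidden ordering explains the similarities between $n$ objects. We ask what can be recovered when several orderings act at once, so that the data are a noisy sum of $d\ge2$ unknown bi-Lipschitz Robinson matrices, each permuted by its own ordering. The orderings are the coordinate ranks of a sample from an unknown positive Lipschitz density, and may be dependent. We give a polynomial-time algorithm that recovers all of them at the minimax rate. For the maximum error this rate is $(\log n/n)^{1/3}$ for every fixed $d\geq2$, against $(\log n/n)^{1/2}$ for one ordering [Issartel et al., 2024]. The slowdown is confined to the ends of the orderings: at relative distance $b$ from the ends, the optimal error is $\min\{(\log n/n)^{1/3},\sqrt{\log n/(nb)}\}$.

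## 1 Introduction

Two graves may contain similar artifacts because they are close in time, in location, or in the status of the deceased. Each factor orders the graves, and a similarity matrix records only their combined effect. Hubert and Arabie [1994] proposed to describe data of this kind by a sum of differently permuted Robinson matrices. We study whether the orderings can be told apart in such a sum, and how accurately.

### 1.1 Superposed seriation problem

**Model.** Following [Issartel et al., 2024], let $\mathcal{BL}[\alpha,\beta]$, with $0<\alpha\le\beta$, be the set of symmetric matrices $F\in[0,1]^{n\times n}$ such that, for all distinct $i,j,k$,

$$|F_{ik}-F_{jk}|\le\beta\frac{|i-j|}{n},\qquad\text{and}\qquad F_{ik}-F_{jk}\ge\alpha\frac{|i-j|}{n}\ \text{ if $i$ lies between $k$ and $j$.}$$

Fix $d\ge2$. We observe a symmetric matrix $A$ with

$$A_{ij}=\sum_{s=1}^d F^s_{\pi^s_i\pi^s_j}+\sigma E_{ij},\qquad i<j. \tag{1}$$

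The matrices $F^1,\dots,F^d\in\mathcal{BL}[\alpha,\beta]$ and the permutations $\pi=(\pi^1,\dots,\pi^d)$ are unknown. Some condition on $\pi$ is needed even without noise (Remark 2.3). We use the following one.

**Assumption 1.1 (Well spread orderings).** The points $X_1,\dots,X_n\in[0,1]^d$ are i.i.d. with an unknown density $p$. This density has uniform marginals, is $\Lambda$-Lipschitz, and satisfies $1/\Lambda\le p\le\Lambda$. The position $\pi^s_i$ is the rank of $X_{is}$ among $X_{1s},\dots,X_{ns}$.

The case $p\equiv1$ gives independent uniform permutations. Conditionally on the $X_i$, the $E_{ij}$, $i<j$, are independent, centered and sub-Gaussian with variance proxy at most 1. This covers random graphs.

**Objective.** At best, $\pi$ is identifiable up to the group $\Gamma$ of the $2^dd!$ operations that relabel the orderings and reverse some of them. Call $b(x)=x\wedge(1-x)$ the *depth* of $x\in[0,1]$. For $b\in[0,1/4]$, define

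$$L_b(\hat\pi,\pi)=\min_{\gamma\in\Gamma}\ \max\Big\{\frac{|(\gamma\hat\pi)^s_i-\pi^s_i|}{n}\ :\ s\in[d],\ i\in[n],\ b(\pi_i^s/n)\ge b\Big\}.$$

The loss $L_{\max}=L_0$ is the largest error over all objects and all orderings.

### 1.2 Main contribution

Put

$$\nu=\sqrt{\frac{\log n}{n}},\qquad \varrho(b)=\frac{\nu}{\sqrt{b\vee\nu^{2/3}}}.$$

We prove two results.

1. A polynomial-time estimator satisfies $L_b=O(\varrho(b))$ for all $b$ simultaneously.
2. For each $b$, no estimator has a better rate, even if the $F^s$ are known and the orderings are independent.

A second ordering thus changes the minimax exponent of $L_{\max}$ from $1/2$ to $1/3$, and further orderings leave it unchanged. Away from the ends, every ordering is recovered at the rate $\sqrt{\log n/n}$ that holds when it is observed alone. For $d\geq3$ this is far below the spacing $n^{-1/d}$ of the latent points.

### 1.3 Related literature

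For one ordering, Giraud et al. [2021] obtained the rate $\sqrt{\log n/n}$ under bi-Lipschitz conditions, and Issartel et al. [2024] attained it in polynomial time. The latter algorithm does not extend to (1). Its bisections require that removing a small neighborhood disconnect the latent space, which fails when $d\ge2$. Its comparisons of row sums are also swamped by the other orderings. Other recent work treats Toeplitz matrices [Berenfeld et al., 2024], active sampling [Cheshire and Issartel, 2026] and faster rates for special graphons [Janssen et al., 2026], always with one ordering.

Hubert and Arabie [1994] fit sums of Robinson matrices by least-squares heuristics. Shah et al. [2019] study sums of permuted bimonotone matrices, and their rates concern estimation of the sum. Zhang et al. [2021] factor isometrically embedded product manifolds. Lachapelle et al. [2023] prove noiseless identifiability of the latent coordinates of additive $C^2$ maps under a nonlinearity condition. We know of no earlier consistency result or rate for the orderings in (1). That the exponent does not depend on $d\geq2$ recalls additive regression [Stone, 1985], where however the covariates are observed.

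Our procedure borrows several ideas. Separating bounded sources by minimizing a range comes from linear blind source separation [Vrins et al., 2007; Cruces, 2010]. Product supports are also used for identification by Wang and Jordan [2021]. We denoise by the neighborhood smoothing of Zhang et al. [2017]. Our balancing weights are calibration weights [Deville and Särndal, 1992], which we compare with a Riesz representer as in [Hirshberg and Wager, 2021].

**Organization.** Section 2 states the results, Section 3 describes the algorithm, and Section 4 discusses limitations. The appendices contain the proofs.

**Notation.** The constants $c,C,C_0,\dots>0$, and those implicit in $O(\cdot)$ and $o(\cdot)$, depend only on $\theta=(d,\alpha,\beta,\sigma,\Lambda)$. We write $\operatorname{osc}u=\max u-\min u$. Distances in $\mathbb R^d$ are in sup norm.

## 2 Result for sums of bi-Lipschitz matrices

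### 2.1 Seriation error

The algorithm SORM of Section 3 takes as inputs $A$, $d$ and one tuning constant $K$.

**Theorem 2.1.** *There is $K_0=K_0(\theta)$ such that, for every $K\ge K_0$, there are $C_K$ and $n_0$, depending only on $(\theta,K)$, with the following property. Consider model (1) under Assumption 1.1, with $n\ge n_0$. With probability at least $1-n^{-2}$, the output $\hat\pi$ of SORM satisfies, for some $\gamma\in\Gamma$,*

$$\frac{|(\gamma\hat\pi)_i^s-\pi_i^s|}{n}\le C_K\,\varrho\big(b(\pi_i^s/n)\big)\qquad\text{for all } i\in[n],\ s\in[d]. \tag{2}$$

In particular, $L_b\le C_K\varrho(b)$ for all $b$, and $L_{\max}\le C_K(\log n/n)^{1/3}$. Since $b^{-1/2}$ is integrable, the average of the errors in (2) is $O(C_K\sqrt{\log n/n})$.

### 2.2 Optimality

**Theorem 2.2.** *Let $\alpha\in(0,1]$, $\sigma>0$ and $\nu_0=(\sigma/\alpha)\nu$. Take $F^s_{ij}=1-\alpha|i-j|/n$ for all $s$, independent uniform permutations, and standard Gaussian noise. For $n\ge n_0(d,\alpha,\sigma)$, every $b\in[0,1/4]$ and every estimator $\hat\pi$,*

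$$\mathbb P\Bigg[L_b(\hat\pi,\pi)\ge\frac1{400}\,\frac{\nu_0}{\sqrt{b\vee\nu_0^{2/3}}}\Bigg]\ge\frac12 .$$

The obstruction comes from the corners of the latent cube. Take an object whose first two coordinates $(u,v)$ are of order $b$, and move it to $(u+h,v-h)$ with $h\lesssim b$. The two changes cancel in all but $O(nb)$ entries of its row. Among polynomially many candidates, the move goes undetected while $nb\alpha^2h^2\ll\sigma^2\log n$. The worst case is $h\asymp b\asymp\nu_0^{2/3}$.

**Remark 2.3 (Arbitrary permutations are not identifiable).** Let $G^a_{ij}=1/2-a|i-j|/n$ with $a=1/20$, and let $\varphi=(1,3,5,\dots,6,4,2)$. Write $G^a_\varphi=[G^a_{\varphi_i\varphi_j}]$. Since $|\varphi_i-\varphi_j|\le2|i-j|$, the matrix $G'=G^{2a}+G^a-G^a_\varphi$ lies in $\mathcal{BL}[a,5a]$. The identity $G^{2a}+G^a=G'+G^a_\varphi$ shows that $(\mathrm{id},\mathrm{id})$ and $(\mathrm{id},\varphi)$ can generate the same data.

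## 3 Description of SORM

Seriation of Overlaid orderings by Range Minimization (SORM) rests on the identity

$$\operatorname{osc}_{[0,1]^d}\ \sum_s g_s(x_s)=\sum_s\operatorname{osc} g_s . \tag{3}$$

A linear combination of the columns of $A$ is approximately an additive function of $X_i$. If we hold one component of this function fixed and minimize its range, (3) forces the other components to be constant. Sorting by the result then reveals a single ordering.

Set

$$T=1+\lceil\log_{1.1}(14d)\rceil,\qquad \epsilon_t=n^{-1.1^t/(30d)}\vee n^{-9/20},\qquad z_t=6^{\,t-T}/10 .$$

One run of the algorithm uses, in turn, $T+5$ fixed disjoint *batches* of $m=\lfloor n/(3T+15)\rfloor$ objects. At each step, $S$ is the current batch and $V$ is the set of objects outside the current and earlier batches. For $w,w'\in\mathbb R^S$, write $\langle w,w'\rangle=m^{-1}\sum_{k\in S}w_kw'_k$ and $\|w\|^2=\langle w,w\rangle$. Row $i$ of $A$ is denoted $A_i$. A *normalized rank* is a rank in $V$ divided by $|V|$.

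**Algorithm 1 (SORM)**

1. Compute $\bar X=\texttt{Pilot}$ with three batches, and set $\hat X=\bar X$.
2. For $t=0,\dots,T-1$, replace $\hat X$ by $\texttt{Purify}(\epsilon_t,z_t)$, using one batch each time.
3. Replace $\hat X$ by $\texttt{Ends}$, using two batches.
4. Repeat steps 1–3 with batches disjoint from those of the first run. Apply to the second output the symmetry of the cube that minimizes its largest distance to the first output on their common objects.
5. Give each object its estimate from the first run if it has one, and from the second otherwise. Let $\hat\pi^s$ rank the objects by their estimated $s$-th coordinate.

Ties are broken arbitrarily. If a step cannot be carried out, the output is arbitrary.

### 3.1 Rough separation of the orderings

The routine $\texttt{Pilot}$ uses batches $S_1,S_2,S_3$. For $k,k'\in S_3$, let

$$q(k,k')=\max_{l\in S_1}\Big|\frac1m\sum_{j\in S_2}A_{lj}(A_{kj}-A_{k'j})\Big|.$$

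Let $N_k$ consist of the $\lceil n^{1/3}\rceil$ objects $k'\in S_3$ with smallest $q(k,k')$. For $i\in V$, let $\hat M_{ik}$ be the mean of $A_{ik'}$ over $k'\in N_k$.

A *chord* is a vector $v_{kk'}=(\hat M_{ik'}-\hat M_{ik})_{i\in V}$. We look for chords whose endpoints differ in only one latent coordinate. Call $u,v\in\mathbb R^V$ *$t$-free* if every point of $[\min u,\max u]\times[\min v,\max v]$ is within $t$ of some $(u_i,v_i)$. With $\tau=n^{-1/(7d)}$, proceed as follows.

1. Call $v_{kk'}$ *split* if, for some $l\in S_3$, the chords $v_{kl}$ and $v_{lk'}$ are $\tau$-free and both have oscillation at least $\tau^{1/3}$. Keep the chords that are not split and have oscillation at least $\tau^{1/10}$.
2. Put two kept chords in the same class if they are not $\tau^{1/4}$-free. Number the classes $1,\dots,d$.
3. For class $s$, let $\hat D(i,j)$ be the maximum of $|v_i-v_j|$ over its chords. Choose a chord $v$ in the class that minimizes $\max\{\hat D(i,j):|v_i-v_j|\le\tau^{1/4}\}$. Let $\bar X_{is}$ be the normalized rank of $v_i$.

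### 3.2 Balancing weights

Given $z\le1/10$ and $\ell\le1$, cut $Z=[2z,1-2z]$ into $\lceil1/\ell\rceil$ equal *bins*. A step function is a function on $Z$ that is constant on bins. For $w\in\mathbb R^S$, the histogram $H_rw$ is the step function whose value on a bin $B$ is

$$\frac1{m|B|}\sum_{k\in S:\ \hat X_{kr}\in B}w_k .$$

Let $W_\ell\subset\mathbb R^S$ be the space of vectors

$$w_k=\mathbf 1\{\hat X_k\in Z^d\}\sum_{r=1}^d u_r(\hat X_{kr}),\qquad u_r\text{ step functions}. \tag{4}$$

For step functions $\mu_1,\dots,\mu_d$ with equal integrals, $\mathrm{Bal}_\ell(\mu_1,\dots,\mu_d)$ is the vector $w\in W_\ell$ with $H_rw=\mu_r$ for all $r$. Lemma C.1 shows that it exists and is unique.

### 3.3 Refinement by range minimization

Suppose $\hat X$ has error $\epsilon$. Weights with $H_rw=0$ for $r\ne s$ cancel the other orderings only up to a bias that can be of order $\epsilon$. Balancing alone therefore gives no gain. We reduce this bias through (3).

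The routine $\texttt{Purify}(\epsilon,z)$ performs the following steps for each $s$, always with the same input $\hat X$. Let $\chi$ be the symmetric triangular probability density on $[3z,4z]$, and put $\mu(x)=\chi(1-x)-\chi(x)$.

1. At bin width $\sqrt\epsilon$, let $\bar\mu$ be the bin average of $\mu$. Set $w^0=\mathrm{Bal}_{\sqrt\epsilon}(0,\dots,\bar\mu,\dots,0)$, with $\bar\mu$ in position $s$.
2. Put $\kappa=\epsilon^{2/5}$ and use bin width $\ell=\epsilon^{4/5}$. Solve, to accuracy $\nu$, the convex program
$$\text{minimize }\ \operatorname{osc}_{i\in V}\langle A_i,w^0+\Delta\rangle\quad\text{over }\Delta\in W_\ell\text{ with } H_s\Delta=0,\ \|\Delta\|\le\kappa. \tag{5}$$
Call the solution $\hat\Delta$.
3. Sort $V$ by $\bar X_{is}$. Re-sort the block $\{i:\bar X_{is}\in[5z,1-5z]\}$ by $\langle A_i,w^0+\hat\Delta\rangle$. Output the normalized ranks.

### 3.4 Refinement near the ends

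The routine $\texttt{Ends}$ uses $z=1/10$, so that $Z=[0.2,0.8]$. It treats each $s$ separately, again with a common input $\hat X$. The idea is to locate objects that are extreme in ordering $s$ and central in the others, and to use them as references.

*First batch.* Let $y_i$ be the mean of $A_{ik}$ over the $k\in S$ with $\bar X_{ks}\ge0.9$. Find $K$-Lipschitz functions $u_r$ minimizing

$$\max\Big\{\Big|y_i-\sum_ru_r(\hat X_{ir})\Big|:\ i\in V,\ \hat X_i\in[0.1,0.9]^d\Big\}. \tag{6}$$

Set $y_i^-=y_i-\sum_{r\ne s}u_r(\hat X_{ir})$.

*Second batch.* Put $\delta_*=(K\nu)^{2/3}$, and consider the scales $\delta=2^j\delta_*\le1/K$, $j\geq0$. Call $k\in S$ a *candidate* if $\bar X_{ks}\le1/2$ and $\hat X_{kr}\in Z$ for all $r\neq s$. Let $U_\delta^-$ consist of the $\lceil\delta m\rceil$ candidates with smallest $y^-_k$. Define $U^+_\delta$ by the same construction with the $s$-th axis reversed. At bin width $K\nu$, set

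$$v^\delta=\frac m{\lceil\delta m\rceil}\big(\mathbf 1_{U_\delta^+}-\mathbf 1_{U^-_\delta}\big),\qquad w^\delta=v^\delta-\mathrm{Bal}_{K\nu}(\mu_1,\dots,\mu_d),$$

where $\mu_s=0$ and $\mu_r=H_rv^\delta$ for $r\ne s$. Let $x_i^\delta$ be the normalized rank of $\langle A_i,w^\delta\rangle$. For object $i$, output $x_i^\delta$ at the largest scale $\delta\le\delta_*\vee\big(b(x_i^{\delta_*})/K\big)$.

Testing freeness means deciding whether $|V|$ squares cover a rectangle. Problem (5) is a second-order cone program and (6) is a linear program. The running time is therefore polynomial in $n$, with an exponent that does not depend on $d$.

## 4 Discussion

Theorems 2.1 and 2.2 match in $n$ and $b$ for fixed $\theta$. They do not determine the optimal dependence on $\theta$, and the threshold $n_0$ given by our proof is very large. The polynomial running time shows that there is no computational gap in the rate, but we make no claim that SORM is practical.

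The lower bound on $p$ is used throughout, since it makes (3) visible in the sample. Remark 2.3 shows that it cannot simply be dropped. Latent supports that are full-dimensional but are not products remain open, as does the case of growing $d$.

## A Preliminaries

Throughout, $n$ is large enough. "With high probability" (w.h.p.) means with probability at least $1-n^{-3}$. We use $O(1)$ such events and work on their intersection.

**Kernels.** The diagonal of $F^s$ does not enter (1). Redefine it by $F^s_{ii}=\alpha/n+\max_{|j-i|=1}F^s_{ij}$. Each unit step towards the diagonal then increases $F^s$ by an amount in $[\alpha/n,3\beta/n]$. Place $F^s_{ij}$ at $(\frac{i-1}{n-1},\frac{j-1}{n-1})$, cut each grid square parallel to the line $x=y$, and interpolate affinely on the triangles. This gives a bounded, continuous, symmetric function $f_s$ with

$$\alpha/2\le\operatorname{sign}(y-x)\,\partial_xf_s(x,y)\le3\beta .$$

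For $y<y'$, the function $\phi=f_s(\cdot,y')-f_s(\cdot,y)$ therefore satisfies

$$\phi\text{ is $6\beta$-Lipschitz},\qquad \phi'\ge\alpha\text{ on }[y,y'],\qquad|\phi|\le3\beta(y'-y). \tag{7}$$

Write $M(x,y)=\sum_sf_s(x_s,y_s)$.

**Design.** Let $P$ be the law of $X_1$, and let $I$ be a fixed set of at least $m$ objects. Apply Bernstein's inequality to the boxes with corners in $n^{-1}\mathbb Z^d$, and sandwich an arbitrary box between two of these. W.h.p., for all boxes $Q$,

$$\Big|\frac{\#\{i\in I:X_i\in Q\}}{|I|}-P(Q)\Big|\le C\big(\nu\sqrt{P(Q)}+\nu^2\big). \tag{8}$$

We apply this to $[n]$, to the batches, to the sets $V$, and to the objects common to both runs. It has three consequences.

- Put $\eta=n^{-1/(2d)}$. Each of these sets has at least $c\sqrt n$ latent points within $\eta$ of any given point of the cube.
- We have $|\pi_i^s/n-X_{is}|\le C\nu$, so $A_{ij}=M(X_i,X_j)+O(\nu)+\sigma E_{ij}$.
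- *Sorting rule.* Suppose an ordering of $V$ places $i$ correctly relative to every $j$ with $|X_{js}-X_{is}|>t$. Then the normalized rank of $i$ is within $t+C\nu$ of $X_{is}$.

**Noise.** For $w\in\mathbb R^S$, put

$$\Phi_rw(x)=\frac1m\sum_{k\in S}w_kf_r(x,X_{kr}).$$

This function is $3\beta\|w\|$-Lipschitz. When a run first reads the block $V\times S$, every entry it has read before has an index in an earlier batch. Condition on these entries and on the latent points. The sub-Gaussian tail bound gives, w.h.p.,

$$\langle A_i,w\rangle=\sum_r\Phi_rw(X_{ir})+O(\nu\|w\|), \tag{9}$$

simultaneously for all $i\in V$ and for any given family of at most $n^2$ vectors $w$ computed from the earlier entries.

## B Proof of Theorem 2.1

The following three propositions are proved in Appendix D.

**Proposition B.1.** *W.h.p., after one symmetry of the cube is applied to the latent points, $|\bar X_{is}-X_{is}|\le\epsilon_0$ for all $i\in V$ and all $s$.*

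From now on we use this labeling of the axes. The properties of $p$ and of the $f_s$ are invariant under the symmetry. The symmetry depends on the data, so we require each event about the latent points to hold for all $2^dd!$ labelings.

Call $\hat X$ *$(\epsilon,z)$-accurate* if $|\hat X_{is}-X_{is}|\le3\epsilon_0$ always, and $|\hat X_{is}-X_{is}|\le\epsilon$ whenever $\hat X_{is}\in[z,1-z]$.

**Proposition B.2.** *Let $(\epsilon,z)=(\epsilon_t,z_t)$ with $t<T$. If the input of $\texttt{Purify}(\epsilon,z)$ is $(\epsilon,z)$-accurate, then w.h.p. its output is $(C(\epsilon^{6/5}+\nu),6z)$-accurate.*

**Proposition B.3.** *If the input of $\texttt{Ends}$ is $(C\nu,1/10)$-accurate and $K\ge K_0$, then w.h.p. its output satisfies $|\hat X_{is}-X_{is}|\le C_K\varrho(b(X_{is}))$ for all $i\in V$ and all $s$.*

*Proof of Theorem 2.1.* The pilot is $(\epsilon_0,z_0)$-accurate. Since $C(\epsilon_t^{6/5}+\nu)\le\epsilon_{t+1}$, Proposition B.2 applies in each round. In the last round $\epsilon=n^{-9/20}$, so $\epsilon^{6/5}\le\nu$ and the output is $(C\nu,1/10)$-accurate. Proposition B.3 therefore applies to both runs.

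The correct symmetry aligns the two runs to within $o(1)$. A nontrivial symmetry moves the point $(s/(3d))_{s\le d}$ by at least $1/(3d)$, and a common object lies within $\eta$ of that point. Step 4 thus selects the correct symmetry, and the bound of Proposition B.3 holds for all $n$ objects.

Fix $s$ and write $\varrho_i=\varrho(b(X_{is}))$. If $i$ and $j$ are ranked in the wrong order, then

$$|X_{is}-X_{js}|\le C_K(\varrho_i+\varrho_j)\le2C_K\nu^{2/3}.$$

Changing $b$ by a constant multiple of $\nu^{2/3}$ changes $\varrho(b)$ by at most a constant factor. Hence $|X_{is}-X_{js}|\le C_K'\varrho_i$. By (8) and $\varrho_i\ge\nu$, there are at most $C''_Kn\varrho_i$ such objects $j$. Finally, $|X_{is}-\pi_i^s/n|\le C\nu$ allows us to replace $b(X_{is})$ by $b(\pi^s_i/n)$. This proves (2), with failure probability $O(n^{-3})\le n^{-2}$. ∎

## C Two lemmas

**Lemma C.1 (Balancing).** *There is $C_0$ such that the following holds on the event (8). Suppose $\hat X$ is $(\epsilon,z)$-accurate on $S$, with $\epsilon\ge\nu$, $z_0\le z\le1/10$ and $C_0\epsilon\le\ell\le1$.*

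*(i) The vector $\mathrm{Bal}_\ell(\mu_1,\dots,\mu_d)$ exists, is unique, and has norm at most $C\sum_r\|\mu_r\|_{L^2}$. If $w$ is supported on $\{k:\hat X_k\in Z^d\}$, then $\mathrm{Bal}_\ell(H_1w,\dots,H_dw)$ is the orthogonal projection of $w$ onto $W_\ell$.*

*(ii) If $w$ is supported on $\{k:\hat X_{kr}\in Z\}$, then $\int H_rw=\langle w,1\rangle$, $\|H_rw\|_{L^2}\le C\|w\|$, and*

$$\sup_x\Big|\Phi_rw(x)-\int_Zf_r(x,y)H_rw(y)\,dy\Big|\le C\ell\|w\| .$$

*Proof.* (i) Let $Q$ be a box with one or two sides equal to bins and the other sides equal to $Z$. By accuracy, $\#\{k:\hat X_k\in Q\}$ lies between the numbers of latent points in $Q$ shrunk and enlarged by $\epsilon$. Since $P(Q)\ge c\ell^2$, (8) shows that this count is $(1+O(1/C_0))\,mP(Q)$.

Normalize the representation (4) so that $\int u_r=0$ for $r\ge2$. Expanding the square gives

$$\|w\|^2\ge\int_{Z^d}\Big(\sum_ru_r(x_r)\Big)^2p(x)\,dx-\frac C{C_0}\sum_r\|u_r\|_{L^2}^2\ge c\sum_r\|u_r\|^2_{L^2}.$$

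The last step uses $p\ge1/\Lambda$, the orthogonality of the summands under Lebesgue measure, and a large enough $C_0$.

Thus $w\mapsto\sum_r\int u_r\mu_r$ is a well-defined linear form on $W_\ell$, of norm at most $C\sum_r\|\mu_r\|_{L^2}$. Its Riesz representer has first histogram $\mu_1$, and its other histograms equal the $\mu_r$ up to constants. These constants vanish because the integrals are equal. Finally, a vector supported on $\{\hat X_k\in Z^d\}$ with zero histograms is orthogonal to $W_\ell$. This gives uniqueness and the projection property.

(ii) The first identity is immediate. Each bin contains at most $Cm\ell$ of the $\hat X_{kr}$, so Cauchy–Schwarz gives the norm bound. The integral in the last display is obtained from $\Phi_rw(x)$ by replacing $f_r(x,X_{kr})$ with the mean of $f_r(x,\cdot)$ over the bin of $\hat X_{kr}$. This changes it by at most $3\beta(\ell+\epsilon)\|w\|$. ∎

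For large $d$, the sample is too sparse to approach all $d$ maximizers in (3) at once with the accuracy we need. The next lemma avoids this requirement.

**Lemma C.2 (Additive functions on the sample).** *Fix $\nu\le\omega\le\lambda\le1$ and put $\zeta=1/(75d)$. Consider one of two settings.*

*(a) $R=[d]$, $J=[0.15,0.85]$, and $Q^+=Q^-=J^d$.*

*(b) $R=[d]\setminus\{s\}$, $J=[0,1]$, $\lambda\le n^{-\zeta}$, and $Q^\pm=\{x:x_s\in I^\pm\}$, where $I^\pm\subset[0,1]$ are intervals of length $\omega$.*

*W.h.p., the following holds for all $a>0$, all $a\lambda$-Lipschitz functions $h_r$ on $J$, and, in (b), all $I^\pm$. Suppose $h(x)=\sum_{r\in R}h_r(x_r)$ satisfies*

$$h(X_i)-h(X_j)\le a\omega\quad\text{for all $i,j\in V$ with }X_i\in Q^+,\ X_j\in Q^-.$$

*Then $\operatorname{osc}h_r\le Ca\omega$ for every $r\in R$.*

*Proof.* By scaling, take $a=1$. Cut $J$ into $N=\lceil\lambda/\omega\rceil$ equal cells. In (b), shrink each $I^\pm$ to a piece of a fixed partition of $[0,1]$ into $\lceil2/\omega\rceil$ equal intervals. This leaves at most $n$ possible regions $Q$. We claim that the following holds w.h.p.

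> $(*)$ Let $Q$ be one of these regions, $r\in R$, and $B_r$ a union of $k\ge1$ cells. For $q\in R\setminus\{r\}$, let $B_q$ be a union of at most $N/2$ cells. Suppose the $B_q$ contain at most $kn^{\zeta/2}$ cells in total. Then some $i\in V$ has $X_i\in Q$, $X_{ir}\in B_r$, and $X_{iq}\notin B_q$ for all such $q$.

One latent point meets these requirements with probability at least $ck/N$ in (a), and at least $c\omega k/N$ in (b). Both are at least $ckn^{\zeta-1}$, because $n\omega^2\ge1$. A given choice therefore fails with probability at most $\exp(-ckn^\zeta)$. For given $k$ there are at most $\exp(Ckn^{\zeta/2}\log n)$ choices. Summing over $k$ proves $(*)$.

Replace each $h_r$ by a function that is constant on cells and within $\omega$ of it. Subtract a median, so that $h_r$ is positive on at most $N/2$ cells and negative on at most $N/2$ cells. The hypothesis still holds with $\omega'=(2d+1)\omega$.

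Apply $(*)$ with $B_r=\{h_r\ge0\}$ and $B_q=\{h_q<0\}$. It gives a sample point of $Q^+$ where $h\ge0$. Hence $h\ge-\omega'$ at all sample points of $Q^-$. Symmetrically, $h\le\omega'$ at all sample points of $Q^+$.

For $t\ge0$, let $N(t)$ count the pairs (coordinate $r$, cell) on which $|h_r|>t$. Suppose $B_r=\{h_r>dt+\omega'\}$ had more than $n^{-\zeta/2}N(t)$ cells. Then $(*)$, with $B_q=\{h_q<-t\}$, would give a sample point of $Q^+$ with $h>\omega'$, a contradiction. The same argument on $Q^-$ handles negative values. Therefore

$$N(dt+\omega')\le2d\,n^{-\zeta/2}N(t).$$

Start from $N(0)\le n$ and iterate $\lceil3/\zeta\rceil$ times. This gives $N(C\omega)<1$, which proves the lemma. ∎

## D Proofs of the propositions from Appendix B

### D.1 Proof of Proposition B.1

*Denoising.* Apply Bernstein's inequality to the noise and Hoeffding's inequality to the latent points of $S_2$. W.h.p., for all $l\in S_1$ and $k\in S_3$,

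$$\frac1m\sum_{j\in S_2}A_{lj}A_{kj}=\int M(X_l,y)M(X_k,y)p(y)\,dy+O(\nu).$$

Hence $q(k,k')\le C|X_k-X_{k'}|+C\nu$. For a lower bound, take $X_l$ within $\eta$ of $X_k$, then within $\eta$ of $X_{k'}$, and subtract. This gives

$$2q(k,k')+C\eta\ge\int\big(M(X_k,y)-M(X_{k'},y)\big)^2p(y)\,dy\ge c|X_k-X_{k'}|^3.$$

For the last inequality, bound the integral below by $1/\Lambda$ times the variance under Lebesgue measure. The variances of the $d$ summands add. By the slope bound in (7), the $s$-th is at least $c|X_{ks}-X_{k's}|^3$.

At least $c\sqrt n$ objects $k'$ have $q(k,k')\le C\eta$. All members of $N_k$ therefore satisfy this bound, and lie within $C\eta^{1/3}$ of $X_k$. By (9),

$$\hat M_{ik}=M(X_i,X_k)+O(\eta^{1/3}+\nu n^{1/3})=M(X_i,X_k)+o(\tau).$$

So $v_{kk'}$ is within $o(\tau)$ of $\sum_r\phi_r(X_{ir})$, where $\phi_r=f_r(\cdot,X_{k'r})-f_r(\cdot,X_{kr})$. Put $D_r(k,k')=\operatorname{osc}\phi_r$. This is a pseudometric, and (3) and (7) give

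$$\alpha|X_{kr}-X_{k'r}|\le D_r(k,k')\le6\beta|X_{kr}-X_{k'r}|,\qquad\operatorname{osc}v_{kk'}=\sum_rD_r(k,k')+o(\tau). \tag{10}$$

*Freeness.* We use two facts, valid for $\tau\le t\le1$.

- **(F1)** If $u,v$ are within $o(t)$ of $O(1)$-Lipschitz functions of disjoint sets of coordinates, they are $t$-free. Indeed, the joint range of these functions is a rectangle, and the sample is $\eta$-dense with $\eta=o(t)$.
- **(F2)** If $u,v$ are $t$-free and within $O(t)$ of $O(1)$-Lipschitz functions of one common coordinate, then $\operatorname{osc}u\cdot\operatorname{osc}v=O(t)$. Indeed, their rectangle lies in the $O(t)$-neighborhood of a curve of length $O(1)$.

*Split chords.* Suppose $X_k$ and $X_{k'}$ differ by more than $2\tau^{1/3}/\alpha$ in coordinate $s$ and in some other coordinate. Replace the $s$-th coordinate of $X_k$ by that of $X_{k'}$, and choose $X_l$ within $\eta$ of the resulting point. By (F1) and (10), $l$ splits $v_{kk'}$. Consequently, each kept chord is within $O(\tau^{1/3})$ of $\phi_s(X_{is})$ for a unique $s$, which we call its *type*.

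Conversely, suppose $X_k$ and $X_{k'}$ differ by at most $2\eta$ in all coordinates except $s$, and that $l$ splits $v_{kk'}$. Since $v_{kk'}=v_{kl}+v_{lk'}$, freeness gives

$$\operatorname{osc}v_{kk'}\ge\operatorname{osc}v_{kl}+\operatorname{osc}v_{lk'}-4\tau .$$

By (10) and the triangle inequality for $D_s$,

$$\sum_{r\ne s}\big(D_r(k,l)+D_r(l,k')\big)\le5\tau .$$

Both $v_{kl}$ and $v_{lk'}$ are then within $O(\tau)$ of Lipschitz functions of coordinate $s$. Now (F2) gives $\tau^{2/3}=O(\tau)$, which is false. Hence $v_{kk'}$ is not split.

In particular, for each $s$ there is a kept chord $v^*$ within $o(\tau)$ of $f_s(X_{is},1)-f_s(X_{is},0)$. This function has slope at least $\alpha$ on all of $[0,1]$.

*Classes.* Kept chords of different types are $\tau^{1/4}$-free by (F1). Kept chords of the same type are not, since (F2) would give $\tau^{1/5}=O(\tau^{1/4})$. The classes are therefore exactly the $d$ types.

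*Sorting.* In the class of type $s$, the presence of $v^*$ and (7) give

$$\alpha|X_{is}-X_{js}|-o(\tau)\le\hat D(i,j)\le6\beta|X_{is}-X_{js}|+O(\tau^{1/3}).$$

The criterion of step 3 is $O(\tau^{1/4})$ at $v^*$, and hence at the chosen chord $v$. Thus $|v_i-v_j|>\tau^{1/4}$ whenever $|X_{is}-X_{js}|>C\tau^{1/4}$.

Let $\phi_s$ be the function approximating $v$. By density of the sample, $|\phi_s(x')-\phi_s(x)|\ge\tau^{1/4}/2$ on the set $\{(x,x'):x'-x\ge2C\tau^{1/4}\}$. This set is connected, so the difference has constant sign on it. Up to a global reversal, $v$ therefore orders correctly all pairs with $|X_{is}-X_{js}|\geq2C\tau^{1/4}$. Since $\tau^{1/4}=o(\epsilon_0)$, the sorting rule concludes. ∎

### D.2 Proof of Proposition B.2

Fix $s$ and put $\omega=\kappa\ell+\nu=\epsilon^{6/5}+\nu$. Both bin widths exceed $C_0\epsilon$, so Lemma C.1 applies to them.

*Step 1: ideal weights.* Let $Z'=[2z+\epsilon,1-2z-\epsilon]$. Let $p_r$ and $p_{rq}$ be the one- and two-dimensional marginals of $p\mathbf 1_{(Z')^d}$. Consider additive functions $\sum_ru_r(x_r)$ on $(Z')^d$, normalized by $\int u_r=0$ for $r\ge2$. Their squared $L^2(p)$ norm is equivalent to $\sum_r\|u_r\|_{L^2}^2$. Since $\int\mu=0$, the Riesz argument of Lemma C.1 gives functions $u^*_r$ with $\|u_r^*\|_{L^2}\le C$ and

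$$u_r^*(x)p_r(x)+\sum_{q\ne r}\int_{Z'}u_q^*(y)p_{rq}(x,y)\,dy=\mathbf 1_{r=s}\,\mu(x),\qquad x\in Z'.$$

The functions $\mu,p_r,p_{rq}$ are bounded and $C$-Lipschitz on their domains, and $p_r\ge c$. The equation thus shows that each $u_r^*$ is bounded by $C$ and $C$-Lipschitz.

Define $w^*_k=\mathbf 1\{X_k\in(Z')^d\}\sum_ru_r^*(X_{kr})$. By accuracy, $w^*$ is supported on $\{\hat X_k\in Z^d\}$. Hoeffding's inequality on a grid of values of $x$, together with (8), gives w.h.p.

$$\frac1m\sum_{k\in S}w_k^*\mathbf 1\{X_{kr}\le x\}=\mathbf 1_{r=s}\int_0^x\mu+O(\nu)\qquad\text{for all }x,r. \tag{11}$$

In particular $\langle w^*,1\rangle=O(\nu)$. Integration by parts gives, uniformly in $x$,

$$\Phi_rw^*(x)=\mathbf 1_{r=s}\int f_s(x,y)\mu(y)\,dy+O(\nu). \tag{12}$$

*Step 2: the vector $e=w^*-w^0$ has norm $O(\sqrt\epsilon)$.* Use bin width $\sqrt\epsilon$. For each bin, only $O(m\epsilon)$ objects have exactly one of $X_{kr}$ and $\hat X_{kr}$ in it. By (11), it follows that $H_rw^*=\mathbf 1_{r=s}\bar\mu+O(\sqrt\epsilon)$. By Lemma C.1(i), the projection of $w^*$ onto $W_{\sqrt\epsilon}$ is within $C\sqrt\epsilon$ of $w^0$.

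Next, extend the $u_r^*$ to Lipschitz functions on $Z$, and insert their bin averages in (4). The resulting vector differs from $w^*$ by $O(\sqrt\epsilon)$ at every $k$, except where $\hat X_k\in Z^d$ and $X_k\notin(Z')^d$. These exceptions form a fraction $O(\epsilon)$ of $S$, and the difference there is $O(1)$. So $w^*$ is within $C\sqrt\epsilon$ of $W_{\sqrt\epsilon}$, which proves the claim.

*Step 3: uniform expansion.* From now on use bin width $\ell$. Apply (9) to $w^0$ and to an orthonormal basis of $W_\ell$. This space has dimension at most $2d/\ell$. The coefficients of a feasible $\Delta$ in this basis therefore have $\ell_1$ norm at most $\kappa\sqrt{2d/\ell}=\sqrt{2d}$. By linearity, (9) holds for $w^0+\Delta$ with error $O(\nu)$, uniformly over the feasible set.

Since $H_s\Delta=0$, Lemma C.1(ii) gives $|\Phi_s\Delta|\le C\kappa\ell$. For $r\ne s$, write $w^0+\Delta=w^*+(\Delta-e)$ and use (12). We obtain

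$$\langle A_i,w^0+\Delta\rangle=g(X_{is})+h_\Delta(X_i)+O(\omega), \tag{13}$$

where

$$g=\Phi_sw^0,\qquad h_\Delta(x)=\sum_{r\ne s}\Phi_r(\Delta-e)(x_r).$$

The function $g$ is $C$-Lipschitz and does not depend on $\Delta$. The summands of $h_\Delta$ are $C\kappa$-Lipschitz.

*Step 4: a good feasible point.* Let $\Delta^*=\mathrm{Bal}_\ell(\mu_1,\dots,\mu_d)$, with $\mu_s=0$ and $\mu_r=H_re-\langle e,1\rangle/|Z|$ for $r\neq s$. By Lemma C.1 and Step 2, $\|\Delta^*\|\le C\sqrt\epsilon\le\kappa$, so $\Delta^*$ is feasible.

For $r\ne s$, the histogram $H_r(\Delta^*-e)$ is the constant $-\langle w^*,1\rangle/|Z|=O(\nu)$. Lemma C.1(ii) then gives $|h_{\Delta^*}|\le C\omega$. By (13), the value of (5) is at most $\operatorname{osc}g+C\omega$.

*Step 5: the other orderings cancel at the minimizer.* Let $I^+$ and $I^-$ be intervals of length $\omega$ containing a maximizer and a minimizer of $g$. If $X_{is}\in I^+$ and $X_{js}\in I^-$, then $g(X_{is})-g(X_{js})\ge\operatorname{osc}g-C\omega$. Step 4 and (13) then force

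$$h_{\hat\Delta}(X_i)-h_{\hat\Delta}(X_j)\le C\omega .$$

Apply Lemma C.2(b) with $\lambda=\kappa$, which satisfies $\omega\le\kappa\le\epsilon_0^{2/5}=n^{-\zeta}$. It shows that $h_{\hat\Delta}$ is constant up to $O(\omega)$. Hence

$$\langle A_i,w^0+\hat\Delta\rangle=g(X_{is})+\text{constant}+O(\omega)\qquad\text{for all }i\in V.$$

*Step 6: sorting.* Write $g=\Phi_sw^*-\Phi_se$. By (7), (12) and Step 2,

$$g(x')-g(x)\ge(\alpha-C\sqrt\epsilon)(x'-x)-C\nu\qquad\text{for }4z\le x<x'\le1-4z .$$

Within the re-sorted block, pairs with $|X_{is}-X_{js}|>C\omega$ are therefore ordered correctly. All other pairs keep their pilot order. So every pair with $|X_{is}-X_{js}|>2\epsilon_0$ is ordered correctly, and all errors are at most $3\epsilon_0$ by the sorting rule.

If the new estimate of $X_{is}$ lies in $[6z,1-6z]$, then $i$ and all $j$ with $|X_{js}-X_{is}|\le2\epsilon_0$ belong to the block. The sorting rule then gives an error $O(\omega)$. ∎

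### D.3 Proof of Proposition B.3

In this proof, constants do not depend on $K$ unless indicated, and $n$ is large given $K$.

*Reference objects.* By (9), $y_i=\sum_rg_r(X_{ir})+O(\nu)$. Here each $g_r$ is $3\beta$-Lipschitz, and $g_s$ has slope at least $\alpha/2$ on $[0,0.8]$. For $K\ge3\beta$ the $g_r$ are feasible in (6), so the minimum is $O(\nu)$. It follows that

$$\Big|\sum_r(g_r-u_r)(X_{ir})\Big|\le CK\nu\qquad\text{whenever }X_i\in[0.15,0.85]^d.$$

By Lemma C.2(a), with $\omega=\nu$ and $\lambda=1$, each $g_r-u_r$ has oscillation $O(K\nu)$ on $[0.15,0.85]$. Every candidate therefore satisfies

$$y_k^-=g_s(X_{ks})+\text{constant}+O(K\nu).$$

By (8), there is $C_1$ such that at least $\lceil\delta m\rceil$ objects of the second batch have $X_{ks}\le C_1\delta$ and all other coordinates in $[1/4,3/4]$. They are candidates when $K$ is large, because $\delta\le1/K$. Since $K\nu=o(\delta_*)$, all members of $U^-_\delta$ have $X_{ks}\le2C_1\delta$. Symmetrically, all members of $U_\delta^+$ have $X_{ks}\ge1-2C_1\delta$.

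*Scores at one scale.* For large $K$, Lemma C.1 applies at bin width $K\nu$. We have $\|v^\delta\|\le\sqrt{2/\delta}$, and hence $\|w^\delta\|\le C/\sqrt\delta$. By construction, $H_rw^\delta=0$ for $r\ne s$, and $H_s(w^\delta-v^\delta)=0$. Lemma C.1(ii) and (9) give

$$\langle A_i,w^\delta\rangle=G(X_{is})+O(K\nu/\sqrt\delta),\qquad G=\Phi_sv^\delta .$$

By (7), $G$ is $6\beta$-Lipschitz and has slope at least $\alpha$ on $[2C_1\delta,1-2C_1\delta]$. In particular, $G(x')-G(x)\ge\alpha(x'-x)-C\delta$ for all $x<x'$. Also $K\nu/\sqrt\delta\le\delta$, because $\delta\ge\delta_*$. So all pairs with $|X_{is}-X_{js}|>C_2\delta$ are ordered correctly, and

$$|x_i^\delta-X_{is}|\le C\delta. \tag{14}$$

Put $C_3=C_2+2C_1$. If $b(X_{is})\ge C_3\delta$, the remaining comparisons involving $i$ take place where $G$ has slope at least $\alpha$. The sorting rule then gives

$$|x_i^\delta-X_{is}|\le CK\nu/\sqrt\delta. \tag{15}$$

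*Choice of scale.* Let $\delta$ be the scale selected for $i$. If $\delta=\delta_*$, then (15) follows from (14). Otherwise $b(x_i^{\delta_*})\ge K\delta$. By (14) at scale $\delta_*$, this gives $b(X_{is})\ge(K-C)\delta\ge C_3\delta$ for large $K$, so (15) holds again.

In both cases $b(x_i^{\delta_*})<2K\delta$, so $b(X_{is})\le3K\delta$. Thus $\delta\ge(b(X_{is})\vee\nu^{2/3})/(3K)$, and (15) is at most $CK^{3/2}\varrho(b(X_{is}))$. ∎

## E Proof of Theorem 2.2

Put $B=b\vee\nu_0^{2/3}$, $t=\nu_0/200$ and $h=t/\sqrt B$. For large $n$ we have $B\le1/4$ and $t\le h\le B/200$. We must show that $L_b\ge h/2$ with probability at least $1/2$. All $o(1)$ terms below are uniform in $b$.

*Twin pairs.* Let $\mathcal P=\{(\pi_i^1/n,\pi_i^2/n):i\in[n]\}$. Call two points $(u,v),(u',v')\in\mathcal P$ *twins* if

$$u,u'\in[B,2B],\qquad v,v'\le3B,\qquad h\le|u-u'|\le5h,\qquad|u+v-u'-v'|\le2t .$$

We claim that, with probability $1-o(1)$, there are $N=\lceil n^{1/7}\rceil$ disjoint twin pairs.

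Generate $\pi$ from uniform latent points. For $1\le j\le B/t$, consider the strip $2B+(j-1)t\le x_1+x_2<2B+jt$. Within it, take the two parallelograms given by $x_1\in[B+h,B+2h]$ and $x_1\in[B+4h,B+5h]$. Each lies in the unit square and has area $ht\ge t^2$. It is therefore empty with probability at most $e^{-nt^2}=o(1)$. By Markov's inequality, with probability $1-o(1)$, both parallelograms are occupied for at least half of the strips.

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $1-o(1)$ we have $|\pi_i^s/n-X_{is}|\le t/4$ for all $i$ and $s=1,2$. Each doubly occupied strip then yields a twin pair. Since $B/t\ge\nu_0^{-1/3}\gg N$, the claim follows.

*Hypotheses.* When $N$ disjoint twin pairs exist, choose them by a fixed rule depending only on $\mathcal P$. Let $\Sigma_j$ exchange the first and second ranks of one object of pair $j$ with those of the other. When the pairs do not exist, let $\Sigma_j$ be the identity.

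The map $\Sigma_j$ preserves $\mathcal P$, so it is an involution and preserves the uniform law. We may therefore generate $\pi=\Sigma_J\pi'$, where $\pi'$ is uniform and $J$ is independent and uniform on $[N]$. Condition on a $\pi'$ for which the pairs exist. Let $\mathbb P_j$ and $\mathbb P_0$ be the laws of $A$ under $\Sigma_j\pi'$ and $\pi'$.

*Divergence.* The exchange affects only the rows and columns of the two twins, and leaves their mutual similarity unchanged. Consider a third object whose first two normalized ranks both exceed $3B$. Its similarity to either twin changes by $\alpha|u+v-u'-v'|\le2\alpha t$. For each of the at most $6Bn$ other objects, the change is at most $\alpha(|u-u'|+|v-v'|)\le12\alpha h$. Hence

$$\mathrm{KL}(\mathbb P_j\,\|\,\mathbb P_0)\le\frac{\alpha^2}{\sigma^2}\big(4nt^2+864Bnh^2\big)=\frac{868}{200^2}\log n\le\frac{\log n}{40}.$$

*Conclusion.* Let $j\ne j'$. The first normalized rank of an object of pair $j$ differs by at least $h$ between $\Sigma_j\pi'$ and $\Sigma_{j'}\pi'$, and it has depth at least $b$ under both. For each $\gamma\in\Gamma$, the estimate $\gamma\hat\pi$ thus has error below $h/2$ for at most one hypothesis. So at most $|\Gamma|$ indices $j$ satisfy $L_b(\hat\pi,\Sigma_j\pi')<h/2$.

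If $A$ were drawn from $\mathbb P_0$ independently of $J$, the event $\{L_b(\hat\pi,\Sigma_J\pi')<h/2\}$ would have probability at most $|\Gamma|/N$. The data-processing inequality, applied to the indicator of this event, bounds its true conditional probability by

$$\frac{(\log n)/40+\log2}{\log(N/|\Gamma|)}=\frac7{40}+o(1).$$

Averaging over $\pi'$ proves the theorem. ∎

## References

- Berenfeld, C., Carpentier, A., and Verzelen, N. (2024). Seriation of Toeplitz and latent position matrices: optimal rates and computational trade-offs. arXiv:2408.10004.
- Cheshire, J. and Issartel, Y. (2026). Active seriation: efficient ordering recovery with statistical guarantees. arXiv:2603.15336.
- Cruces, S. (2010). Bounded component analysis of linear mixtures: a criterion of minimum convex perimeter. *IEEE Transactions on Signal Processing*, 58.
- Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *Journal of the American Statistical Association*, 87.
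- Giraud, C., Issartel, Y., and Verzelen, N. (2021). Localization in 1D non-parametric latent space models from pairwise affinities. arXiv:2108.03098.
- Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics*, 49.
- Hubert, L. and Arabie, P. (1994). The analysis of proximity matrices through sums of matrices having (anti-)Robinson forms. *British Journal of Mathematical and Statistical Psychology*, 47.
- Issartel, Y., Giraud, C., and Verzelen, N. (2024). Minimax optimal seriation in polynomial time. arXiv:2405.08747.
- Janssen, J., Lin, N., and Smith, A. (2026). Convergence rates of ordering, testing and estimation procedures for graphons with fast boundary decay rates. arXiv:2605.27172.
- Lachapelle, S., Mahajan, D., Mitliagkas, I., and Lacoste-Julien, S. (2023). Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*. arXiv:2307.02598.
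- Shah, N. B., Balakrishnan, S., and Wainwright, M. J. (2019). Low permutation-rank matrices: structural properties and noisy completion. *Journal of Machine Learning Research*, 20. arXiv:1709.00127.
- Stone, C. J. (1985). Additive regression and other nonparametric models. *Annals of Statistics*, 13.
- Vrins, F., Lee, J. A., and Verleysen, M. (2007). A minimum-range approach to blind extraction of bounded sources. *IEEE Transactions on Neural Networks*, 18.
- Wang, Y. and Jordan, M. I. (2021). Desiderata for representation learning: a causal perspective. arXiv:2109.03795.
- Zhang, S., Moscovich, A., and Singer, A. (2021). Product manifold learning. *AISTATS*. arXiv:2010.09908.
- Zhang, Y., Levina, E., and Zhu, J. (2017). Estimating network edge probabilities by neighbourhood smoothing. *Biometrika*, 104.
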